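\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\Ind}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Sufficient and insufficient memory for online estimation of the Bayes risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The usual online estimator of the Bayes risk stores a classifier, and its bias is a Ces\`{a}ro mean of excess risks. We ask whether either cost can be avoided. Under H\"{o}lder smoothness and margin conditions with known parameters, we determine, up to logarithmic factors, the minimax rate for estimating the Bayes risk from $n$ observations in $q$ passes with $M$ bits of memory, where $M$ is at least polylogarithmic in $n$. If the covariate density is only assumed bounded, one pass and polylogarithmic memory attain the unconstrained rate, although storing an equally accurate classifier takes polynomially many bits. A strong density condition can make the rate polynomially faster, but this gain requires $qM$ to grow polynomially, and we find the whole trade-off. When the smoothness is at most one, this cost disappears if the Bayes classifier is unique.
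\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d.\ labelled observations, and let $\widehat f_{i-1}$ be a classifier trained on the first $i-1$ of them. Write $R(f)$ for the risk of $f$ and $R^*$ for the Bayes risk. A martingale decomposition shows that the online estimator $\widehat R_n:=n^{-1}\sum_{i=1}^n\Ind\{Y_i\ne\widehat f_{i-1}(X_i)\}$ satisfies
\begin{align}
E|\widehat R_n-R^*|\le\frac1{2\sqrt n}+\frac1n\sum_{i=1}^nE\{R(\widehat f_{i-1})-R^*\}.\label{eq:online}
\end{align}
This estimator is the first example of \citet{blv}, who study when a rate for the individual excess risks passes to their Ces\`{a}ro mean. It learns and stores an entire classifier in order to report one number, which raises three questions.

\begin{question}\label{q:rate}
Can some other estimator of $R^*$ converge polynomially faster than the best bound obtainable from \eqref{eq:online}?
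\end{question}

\begin{question}\label{q:insufficient}
Can the best rate always be attained with little memory, perhaps by reading the data a few times?
\end{question}

\begin{question}\label{q:sufficient}
How much memory suffices? Can it be too little to hold a good classifier?
\end{question}

Some assumptions are needed, since no rate holds for all distributions \citep{adg}. We use those of \citet{at}: covariates in $[0,1]^d$, a regression function of smoothness $s>0$, and a margin exponent $\gamma\ge0$. They obtained excess risks of order $n^{-\lambda}$ for bounded covariate densities and $n^{-\kappa}$ under a strong density condition, where
\begin{align}
\lambda:=\frac{s(1+\gamma)}{(2+\gamma)s+d},\qquad\kappa:=\frac{s(1+\gamma)}{2s+d}.
\end{align}
Our main result, Theorem~\ref{thm:main}, concerns estimators that make $q$ passes with $M$ bits, where $M$ exceeds a fixed power of $\log n$. Up to logarithmic factors, their minimax error is
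\begin{align*}
&n^{-1/2}+n^{-\lambda}&&\text{for bounded densities,}\\
&n^{-1/2}+n^{-\kappa}+(nqM)^{-\lambda}&&\text{under the strong density condition,}\\
&n^{-1/2}+n^{-\kappa}&&\text{if also the Bayes classifier is unique and $s\le1$.}
\end{align*}
Thus the strong density condition gives no polynomial gain to an estimator for which $qM$ is polylogarithmic. For $s\le1$, the cause is the possible non-uniqueness of the Bayes classifier, the situation for which \citet{lv} designed their online estimator.

Without margin or memory constraints, the problem is essentially that of estimating the $L^1$ norm of a regression function. For that problem plug-in rates are optimal up to logarithms \citep{lns,cl,hjm}, and we borrow the moment matching method of these papers. Memory constraints have been studied for regression function estimation \citep{ql}, distribution testing \citep{dgkr}, entropy estimation \citep{abis,entropy} and sparse detection \citep{ds,ghps}; see \citet{bos} for a survey. We know of no such result for the Bayes risk. Our multi-pass argument follows the approach of \citet{jayram} and \citet{bgmnw}, who bound the effect of changing all the inputs of a protocol by the effects of changing one input at a time. It also uses hypercontractivity in the sense of \citet{ag}. Our estimators are multilevel Monte Carlo schemes \citep{giles}. They are close in spirit to the nested simulation methods of \citet{gg} and \citet{gh}, which can, however, draw outcomes at a chosen covariate value.

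Section~\ref{sec:examples} describes two applications and Section~\ref{sec:main} states the theorem. Section~\ref{sec:sample} answers Question~\ref{q:rate} in the negative, and Section~\ref{sec:memory} does the same for Question~\ref{q:insufficient}. Section~\ref{sec:upper} answers Question~\ref{q:sufficient} and also provides confidence intervals.

Throughout, $\sign(0)=0$, distances in $\mathbb R^d$ are in the maximum norm, $\|\cdot\|$ is the Euclidean norm, and $\|V\|_2:=\{E(V^2)\}^{1/2}$. We write $P_X$ for the law of $X$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $d,s,\gamma$ and the constant $C_0$ below. The sample size $n$ is assumed to exceed such a constant, and $o(\cdot)$ terms are uniform in the distribution, in $q$ and in $M$.

\section{Motivating examples}\label{sec:examples}

For a pair $(X,Y)\in[0,1]^d\times[-1,1]$ with law $P$, define
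\begin{align*}
\tau(x):=E(Y\mid X=x),\qquad\Psi(P):=E|\tau(X)|.
\end{align*}
Both examples reduce to estimating $\Psi(P)$. Our lower bounds use only binary $Y$, so they apply to both.

\subsection{The Bayes risk in binary classification.}

If $Y\in\{-1,1\}$, a classifier $f$ with values in $\{-1,1\}$ has risk $R(f)=[1-E\{f(X)\tau(X)\}]/2$. Hence $R^*=\{1-\Psi(P)\}/2$. The Bayes classifier is almost everywhere unique if and only if $\pr\{\tau(X)=0\}=0$.

\subsection{The mean outcome under an optimal treatment rule.}

Consider a trial in which a treatment $T\in\{-1,1\}$ is assigned by a fair coin and an outcome $V\in[-1,1]$ is recorded. For $Y:=TV$, the function $\tau$ is half the conditional average treatment effect. The mean outcome under an optimal rule is $E(V)+\Psi(P)$, and $E(V)$ can be estimated by a running mean. Conversely, classification data can be turned into such a trial, with $E(V)=0$, by drawing $T$ and setting $V:=TY$. Here $\{\tau=0\}$ is the stratum in which the treatment has no average effect.

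\section{The minimax rate under a memory constraint}\label{sec:main}

Fix a constant $C_0$. For the lower bounds we assume that it exceeds a threshold depending only on $(d,s,\gamma)$.

\begin{condition}\label{c:holder}
The function $\tau$ has a version on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $C_0$. Those of the highest order are H\"{o}lder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_0$.
\end{condition}

\begin{condition}\label{c:margin}
For all $t>0$, $\pr\{0<|\tau(X)|\le t\}\le C_0t^\gamma$.
\end{condition}

\begin{condition}\label{c:density}
The law $P_X$ has a Lebesgue density bounded by $C_0$.
\end{condition}

\begin{condition}\label{c:strong}
Every closed ball of radius $h\le1$ centred in the support of $P_X$ has $P_X$-mass at least $h^d/C_0$.
\end{condition}

\begin{condition}\label{c:ties}
$\pr\{\tau(X)=0\}=0$.
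\end{condition}

Let $\cP_1$, $\cP_2$ and $\cP_3$ be the classes defined by the first three, the first four, and all five conditions, respectively. Conditions~\ref{c:density} and~\ref{c:strong} follow from the strong density assumption of \citet{at}. The designs in our lower bounds for $\cP_2$ and $\cP_3$ are uniform on their supports, so they also satisfy that assumption in its original form.

An \emph{$(M,q)$-estimator} reads $n$ i.i.d.\ observations $q$ times in the same order, keeping a state in $\{0,1\}^M$. Each new state is a measurable function of the previous state, the current observation, the time, and a random seed independent of the data. The output is a function of the final state and the seed. The estimator may depend on $n$ and on the parameters of the class. Define
\begin{align*}
\cR_j(n,M,q):=\inf_{\widehat\Psi}\sup_{P\in\cP_j}\|\widehat\Psi-\Psi(P)\|_2,
\end{align*}
where the infimum is over $(M,q)$-estimators, and put
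\begin{align*}
\varepsilon_1:=n^{-\lambda},\qquad\varepsilon_2:=n^{-\kappa}+(nqM)^{-\lambda},\qquad\varepsilon_3:=n^{-\kappa}.
\end{align*}

\begin{theorem}\label{thm:main}
Let $j\in\{1,2,3\}$, and suppose that $s\le1$ if $j=3$. There is a constant $A$ such that, for all $q\ge1$ and $M\ge(\log n)^A$,
\begin{align*}
n^{-1/2}+(\log n)^{-A}\varepsilon_j\ \lesssim\ \cR_j(n,M,q)\ \lesssim\ n^{-1/2}+(\log n)^A\varepsilon_j.
\end{align*}
\end{theorem}

The theorem follows from Propositions~\ref{prop:sample}, \ref{prop:memory} and~\ref{prop:upper} below. Solving $(1+\mu)\lambda\ge\min(\kappa,1/2)$ for $\mu$ gives the following threshold.

\begin{corollary}
Suppose that $M\ge(\log n)^A$ and $qM=n^{\mu+o(1)}$ for some $\mu\ge0$. The unconstrained minimax rate $n^{-\min(\kappa,1/2)+o(1)}$ over $\cP_2$ is attainable by $(M,q)$-estimators if and only if
\begin{align*}
\mu\ge\min\left\{\frac{\gamma s}{2s+d},\ \frac{(d-\gamma s)_+}{2s(1+\gamma)}\right\}.
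\end{align*}
\end{corollary}

\begin{remark}
We do not determine the exact logarithmic factors, or the rate over $\cP_3$ when $s>1$. Also, our lower bounds use designs whose supports have gaps, as the conditions above permit. They are not claimed for densities bounded below on the whole cube.
\end{remark}

\section{Insufficient sample size}\label{sec:sample}

The first result shows that the rates obtained by inserting the classifiers of \citet{at} into \eqref{eq:online} can be improved by at most logarithmic factors.

\begin{proposition}\label{prop:sample}
For estimators with unlimited memory, the minimax root mean squared error is at least of order $n^{-1/2}+n^{-\lambda}(\log n)^{-\gamma-2}$ over $\cP_1$. It is at least of order $n^{-1/2}+n^{-\kappa}(\log n)^{-\gamma-2}$ over $\cP_2$ and, if $s\le1$, over $\cP_3$.
\end{proposition}

We first describe the distributions used in all our lower bounds. Let $J\ge1$ be an integer and let $1/h$ be a large even integer. Set
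\begin{align*}
k:=h^{-d},\qquad\delta:=h^s,\qquad p:=\tfrac12\{\delta/(8J)\}^\gamma.
\end{align*}
Divide $[0,1]^d$ into $k$ cells of side $h$. The \emph{core} of a cell is the concentric cube of side $h/2$. Give each cell a mass and a value. To generate $(X,Y)$, select a cell according to the masses, draw $X$ uniformly from its core, and draw $Y\in\{-1,1\}$ with mean equal to its value. Some cells are \emph{active}, and their values are arbitrary numbers with absolute value in $[\delta/(8J),\delta]$.

\begin{description}
\item[Family 1.] There are $b=k/2$ active cells of mass $w=2p/k$. The others have mass $2(1-p)/k$ and value zero.
\item[Family 2.] All cells have mass $w=1/k$. There are $b\le2pk$ active cells, and the others have value zero.
\item[Family 3.] Here $s\le1$ and $\gamma s<d$. All cells have mass $w=1/k$, and $b=\lfloor(pk)^{1/d}\rfloor^d$ active cells fill a cube in a corner of $[0,1]^d$. The value of any other cell is the $s$th power of the distance from its centre to this cube.
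\end{description}

We check that Family $j$ lies in $\cP_j$. The density is at most $2^{d+1}$. With equal masses, $P_X$ is a product measure. Each factor gives mass at least $t/2$ to any interval of radius $t\le1$ centred in its support, which gives Condition~\ref{c:strong}.

In Families 1 and 2, Condition~\ref{c:holder} follows by multiplying each value by a rescaled smooth bump that equals one on the core and is supported inside the cell. The probability in Condition~\ref{c:margin} is zero for $t<\delta/(8J)$, and is at most $2p\le t^\gamma$ otherwise.

In Family 3, distinct cores are at least $h/2$ apart. Hence $\tau$ is $s$-H\"{o}lder on the support with a bounded constant, and it extends to a bounded $s$-H\"{o}lder function on $\mathbb R^d$. All values are at least $\delta/(8J)$ in absolute value. For $\delta/(8J)\le t\le1$, we have $\pr\{|\tau(X)|\le t\}\le(p^{1/d}+2t^{1/s})^d\lesssim t^\gamma$.

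\begin{lemma}\label{lem:moments}
There are finitely supported laws $\nu_0,\nu_1$ on $\{a:\delta/(8J)\le|a|\le\delta\}$ whose moments of order less than $2J$ agree, and for which $E_{\nu_1}|a|-E_{\nu_0}|a|\ge\delta/(8J^2)$.
\end{lemma}

\begin{proof}
Let $\xi+J\sim\mathrm{Binomial}(2J,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $\delta(\xi+1/4)/(2J)$ given that $\xi$ is even and odd, respectively. For any function $f$, two summations by parts give
\begin{align*}
&E\{f(\xi)\mid\xi\text{ odd}\}-E\{f(\xi)\mid\xi\text{ even}\}=-2^{1-2J}\sum_i(-1)^i\binom{2J}{J+i}f(i)\\
&\qquad=2^{1-2J}\sum_i(-1)^i\binom{2J-2}{J-1+i}\{f(i+1)-2f(i)+f(i-1)\}.
\end{align*}
The first sum is a finite difference of order $2J$, so it vanishes for polynomials of lower degree. For $f(i)=|i+1/4|$, the second difference equals $3/2$ at $i=0$, equals $1/2$ at $i=-1$, and is zero elsewhere. The display is then at least $2^{1-2J}\binom{2J-2}{J-1}\ge1/(4J)$. Rescaling proves the claim.
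\end{proof}

We use the following standard reduction. Consider two priors, each of which gives probability $1-o(1)$ to the class. Suppose that the two prior means of $\Psi$ differ by $\Delta$ and that both prior standard deviations are $o(\Delta)$. If the two laws of an estimator are at total variation distance $o(1)$, then comparing the estimator with the midpoint of the means errs with probability at least $1/2-o(1)$ under one of the priors. Consequently, for some $P$ in the class,
\begin{align}
\pr\{|\widehat\Psi-\Psi(P)|\ge\Delta/4\}\ge1/3.\label{eq:reduction}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
The term $n^{-1/2}$ follows from Le Cam's two-point method, with $X$ uniform and $\tau$ identically equal to $1/2$ or to $1/2+n^{-1/2}$. If $\gamma s\ge d$, this term dominates $n^{-\kappa}$. We may therefore assume that $\gamma s<d$ when treating $\cP_2$ and $\cP_3$.

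Let $J=\lceil\log n\rceil$. For $\cP_1$, use Family 1 with $h\asymp n^{-1/\{(2+\gamma)s+d\}}$. For $\cP_2$ and $\cP_3$, use Family 2 with $b=\lfloor pk\rfloor$ and Family 3, respectively, with $h\asymp n^{-1/(2s+d)}$. In each case we can arrange that $nw\delta^2\le1$. Moreover, $bw\asymp p$, $k\le n$, and $b$ exceeds a positive power of $n$.

Draw the active values independently, either all from $\nu_0$ or all from $\nu_1$. The prior means of $\Psi$ differ by $\Delta\ge bw\delta/(8J^2)$, and the standard deviations are at most $w\delta\sqrt b=o(\Delta)$.

Given the covariates, the labels in different cells are independent. Consider an active cell containing $N$ observations. Under $\nu_e$, its labels have density
\begin{align}
E_{\nu_e}\prod_{t=1}^N(1+ay_t)=\sum_{I\subseteq\{1,\dots,N\}}E_{\nu_e}(a^{|I|})\prod_{t\in I}y_t\label{eq:mixture}
\end{align}
with respect to the uniform law on $\{-1,1\}^N$. The products on the right are orthonormal. By the Cauchy--Schwarz inequality, the squared total variation distance for this cell is at most $\sum_{r\ge2J}\binom Nr\delta^{2r}$. Since $E\binom Nr\le(nw)^r/r!$, its expectation is at most $2/(2J)!$. The distance between the two laws of the whole sample is therefore at most $k\{2/(2J)!\}^{1/2}=o(1)$. Now apply \eqref{eq:reduction}, noting that $\Delta\gtrsim\delta^{1+\gamma}J^{-\gamma-2}$.
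\end{proof}

\section{Insufficient memory}\label{sec:memory}

\begin{proposition}\label{prop:memory}
There is a constant $A$ such that $\cR_2(n,M,q)\ge(\log n)^{-A}(nqM)^{-\lambda}$ for all $M,q\ge1$.
\end{proposition}

To prove this, we hide the active cells among cells on which $\tau=0$. An estimator with little memory then cannot tell whether $\tau$ is drawn once or is redrawn after every $k$ observations. When it is redrawn, moment matching makes the two priors indistinguishable. The following lemma supplies the first step.

\begin{lemma}\label{lem:passes}
Let $a=(a_1,\dots,a_k)$ have independent coordinates. Given $a$, let $(V_{ij})_{i\le m,j\le k}$ be independent variables with values in finite sets, where $V_{ij}$ has density $1+u_{ij}(a_j,\cdot)$ with respect to a law $Q_{ij}$. Suppose that, for some $\rho\in(0,1/2]$ and all $i,j,y$,
\begin{align*}
E\{u_{ij}(a_j,y)\}=0,\qquad E\{u_{ij}(a_j,y)^2\}\le\rho.
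\end{align*}
A deterministic algorithm makes $q$ passes over the rows $V_1,\dots,V_m$, retaining $M$ bits after each row. Then the marginal law of its final state is within total variation distance $\sqrt\chi+4\chi$ of its law under $Q:=\bigotimes_{i,j}Q_{ij}$, where $\chi:=m(4^{\rho qM}-1)$.
\end{lemma}

\begin{proof}
Write $E_a$ for expectation over $a$. First consider one entry and omit its indices. For $f\ge0$, let $Tf(a):=\int f\{1+u(a,\cdot)\}\,dQ$, and put $r:=1/(1-\rho)\le2$. Normalize $f$ so that $\int f\,dQ=1$, and let $z:=\int|f-1|\,dQ$. Then $Tf(a)-1=\int(f-1)u(a,\cdot)\,dQ$ has mean zero, so Minkowski's inequality gives $E_a(Tf)^2\le1+\rho z^2$. By the inequalities of Jensen and Pinsker,
\begin{align*}
\log\int f^r\,dQ\ge(r-1)\int f\log f\,dQ\ge(r-1)z^2/2.
\end{align*}
Hence $(\int f^r\,dQ)^{2/r}\ge e^{\rho z^2}\ge E_a(Tf)^2$. In other words, $T$ is a contraction from $L^r$ to $L^2$.

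Because $r\le2$, Minkowski's integral inequality shows that a tensor product of such operators is again a contraction from $L^r$ to $L^2$. Apply this to the indicator of a set $F$ of values of row $i$. With $Q_i:=\bigotimes_jQ_{ij}$, we obtain
\begin{align}
E_a\left\{\frac{\pr(V_i\in F\mid a)}{Q_i(F)}\right\}^2\le Q_i(F)^{-2\rho}\qquad\text{whenever }Q_i(F)>0.\label{eq:hyper}
\end{align}

Let the transcript $\Pi$ list the states after every row in every pass. For a transcript $\pi$, let $F_i(\pi)$ be the set of values of row $i$ that map each of the $q$ incoming states recorded in $\pi$ to the recorded outgoing state. Then $\{\Pi=\pi\}=\bigcap_i\{V_i\in F_i(\pi)\}$. Define
\begin{align*}
\Lambda_i(a,\pi):=\frac{\pr\{V_i\in F_i(\pi)\mid a\}}{Q_i\{F_i(\pi)\}}.
\end{align*}
For any set $I$ of rows, consider the experiment in which the rows in $I$ follow their law given $a$ and the others follow $Q$. The likelihood ratio of its transcript with respect to $Q$ is $\prod_{i\in I}\Lambda_i$, so this product has $Q$-mean one. In particular, for fixed $a$, the variables $\Lambda_i-1$ are centred and orthogonal under $Q$.

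If all rows but the $i$th are fixed, the transcript is determined by the $q$ states leaving row $i$. At most $2^{qM}$ transcripts are then possible, and each such $\pi$ has conditional probability $Q_i\{F_i(\pi)\}$. Thus $E_Q[1/Q_i\{F_i(\Pi)\}]\le2^{qM}$. By \eqref{eq:hyper} and Jensen's inequality, $E_aE_Q(\Lambda_i^2)\le4^{\rho qM}$. It follows that
\begin{align}
E_aE_Q\Big\{\sum_i(\Lambda_i-1)\Big\}^2=E_aE_Q\sum_i(\Lambda_i-1)^2\le\chi.\label{eq:chi}
\end{align}
Finally,
\begin{align*}
\Big(1-\prod_i\Lambda_i\Big)_+\le\Big|\sum_i(\Lambda_i-1)\Big|+4\sum_i(\Lambda_i-1)^2.
\end{align*}
This is trivial if the last sum is at least $1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The $Q$-mean of the left side is the total variation distance between the law of $\Pi$ given $a$ and its law under $Q$. Averaging over $a$ and using \eqref{eq:chi} completes the proof.
\end{proof}

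\begin{proof}[Proof of Proposition~\ref{prop:memory}]
If $\gamma s\ge d$, then $\lambda\ge1/2$. In view of Proposition~\ref{prop:sample}, we may thus assume that $\gamma s<d$ and $(nqM)^{-\lambda}\ge n^{-\kappa}$. Take
\begin{align*}
J=\lceil\log n\rceil,\qquad h\asymp(nqMJ^3)^{-1/\{(2+\gamma)s+d\}}.
\end{align*}
Then $k\le n$ and $J\delta=o(1)$, and $pk$ exceeds a positive power of $n$.

Give all cells equal mass. Under prior $e\in\{0,1\}$, their values $a_1,\dots,a_k$ are independent with law $\widetilde\nu_e$, which puts mass $1-p$ at zero and otherwise draws from $\nu_e$. With probability $1-o(1)$, the resulting distribution is in Family 2. The prior means of $\Psi$ differ by $\Delta\ge p\delta/(8J^2)$, and the standard deviations are at most $\delta(p/k)^{1/2}=o(\Delta)$.

Cut the stream into $m=\lceil n/k\rceil$ blocks of length at most $k$. Except with probability at most $2n/(2J)!=o(1)$, each block has fewer than $2J$ observations in each cell. Condition on covariates with this property and on the seed; neither depends on the values. Let $V_{ij}$ be the vector of labels in block $i$ and cell $j$, and let $Q_{ij}$ be its marginal law. By the expansion \eqref{eq:mixture} and Lemma~\ref{lem:moments}, $Q_{ij}$ is the same under both priors.

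Given $a_j$, the density of $V_{ij}$ with respect to $Q_{ij}$ is $H(a_j,y)/E\{H(a_j,y)\}$, where $H(a_j,y):=\prod_t(1+a_jy_t)$. We have $|H-1|\le4J\delta\le1/2$, and $H=1$ when $a_j=0$. Lemma~\ref{lem:passes} therefore applies with $\rho=64pJ^2\delta^2$. Since
\begin{align*}
m\rho qM\lesssim nqMJ^2h^{(2+\gamma)s+d}\lesssim1/J,
\end{align*}
we have $\chi=o(1)$. Under both priors, the law of the final state is thus within $o(1)$ of the same law. The claim follows from \eqref{eq:reduction}.
\end{proof}

For comparison, merely storing an accurate classifier takes polynomially many bits, however it is learned.

\begin{proposition}\label{prop:classifier}
Suppose that an $M$-bit function of the data and the seed determines, together with the seed, a classifier. Suppose that its expected excess risk is at most $\epsilon$ for all $P\in\cP_j$ with binary labels, where $\epsilon$ is sufficiently small. If $j=1$, then $M\gtrsim\epsilon^{-d/\{s(1+\gamma)\}}$. If $\gamma s<d$, and either $j=2$ or both $j=3$ and $s\le1$, then $M\gtrsim\epsilon^{-(d-\gamma s)/\{s(1+\gamma)\}}$.
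\end{proposition}

\begin{proof}
Use Family $j$ with $J=1$, taking $b=\lfloor pk\rfloor$ if $j=2$. Give the active cells the values $\delta\sigma_i$, where the $\sigma_i$ are independent uniform signs. A classifier with average $v_i$ on the $i$th active core has excess risk at least $(w\delta/2)\sum_{i\le b}(1-\sigma_iv_i)$. Given the seed, there are at most $2^M$ possible vectors $v$, so $E\max_v\sum_i\sigma_iv_i\le(2bM\log2)^{1/2}$. If $M\le b/8$, the average excess risk is at least $bw\delta/4\asymp h^{s(1+\gamma)}$. Choosing $h\asymp\epsilon^{1/\{s(1+\gamma)\}}$ so that this exceeds $\epsilon$ shows that $M>b/8$.
\end{proof}

\section{Sufficient memory}\label{sec:upper}

We compare our estimators with the oracle average $\Psi_n^\circ:=n^{-1}\sum_{i=1}^nY_i\sign\tau(X_i)$. It has mean $\Psi(P)$ and variance $\sigma_P^2/n$, where $\sigma_P^2:=\var\{Y\sign\tau(X)\}\le1$.

\begin{proposition}\label{prop:upper}
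Let $j\in\{1,2,3\}$, and suppose that $s\le1$ if $j=3$. There is a constant $A$ such that, for all $q\ge1$ and $M\ge(\log n)^A$, some $(M,q)$-estimator satisfies
\begin{align*}
\sup_{P\in\cP_j}\|\widehat\Psi-\Psi_n^\circ\|_2\le(\log n)^A\varepsilon_j+o(n^{-1/2}).
\end{align*}
For $j=1$ and $j=3$, it uses one pass.
\end{proposition}

We first state a consequence for inference. Both results are proved at the end of the section.

\begin{corollary}\label{cor:clt}
Let $M\ge(\log n)^{A'}$ for a sufficiently large constant $A'$, and suppose that one of the following holds:
\begin{enumerate}
\item $j=1$ and $\gamma s>d$;
\item $j=2$, $\gamma s>d/2$ and $qM\ge n^{(d-\gamma s)_+/\{2s(1+\gamma)\}}(\log n)^{A'}$;
\item $j=3$, $\gamma s>d/2$ and $s\le1$.
\end{enumerate}
Then $\sqrt n\{\widehat\Psi-\Psi(P)\}$ converges in law to $N(0,\sigma_P^2)$ for each $P\in\cP_j$. A Wald interval computed within the same memory budget has asymptotically nominal coverage, uniformly over any subset of $\cP_j$ on which $\sigma_P$ is bounded away from zero.
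\end{corollary}

The estimator splits a nearly optimal rule into pieces at different resolutions. It repeatedly learns a piece on a few random cubes, evaluates it on new observations, and discards it. The rules abstain where they are unsure of the sign of $\tau$, so the set $\{\tau=0\}$ contributes no noise.

\subsection{A local learner.}

Let $L:=\lceil(\log n)^2\rceil$. Call an event \emph{negligible} if its probability is at most $Ce^{-cL}$ for constants $C,c>0$. A union of polynomially many negligible events is negligible. All statistics below are bounded by a power of $n$, so these events contribute less than any power of $1/n$ to their moments. We omit such contributions from the bounds.

Using the seed, round each $Y_i$ without bias to an adjacent multiple of $1/n$. This preserves $\tau$ and changes $\Psi_n^\circ$ by at most $1/n$. For each level $l$, set
\begin{align*}
h_l:=2^{-l},\qquad k_l:=h_l^{-d},\qquad N_l:=L\lceil h_l^{-2s}\rceil,\qquad m_l:=2Lk_lN_l\asymp L^2h_l^{-2s-d}.
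\end{align*}
We only use levels with $m_l\le n/4$.

Let $B$ be one of the $k_l$ dyadic cubes of side $h_l$. Let $x_B$ be its centre and $B^+$ the concentric closed cube of side $3h_l$. For $x\in B^+$, let $\phi(x)\in\mathbb R^D$ list the monomials of degree less than $s$ in $(x-x_B)/h_l$, rounded to multiples of $1/n$. By Taylor's theorem, there is a vector $\theta$ with $\|\theta\|\lesssim1$ such that $|\tau-\theta^\top\phi|\lesssim h_l^s$ on $B^+$.

The \emph{learner of $B$} assigns fitted values to points of $B^+$ in at most $L$ phases. In each phase, it collects the next $N_l$ observations whose covariates fall in the part of $B^+$ that is still unfitted. From them it computes
\begin{align*}
G:=I+\sum_i\phi(X_i)\phi(X_i)^\top,\qquad v:=\sum_iY_i\phi(X_i).
\end{align*}
At the end of the phase, every unfitted $x$ with $\phi(x)^\top G^{-1}\phi(x)\le C_1/N_l$ permanently receives the value $\phi(x)^\top G^{-1}v$. Withholding predictions at poorly determined points is an idea used, for example, by \citet{sl}. The learner stores only a counter and the pairs $(G,v)$, which takes $O(L\log n)$ bits.

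\begin{lemma}\label{lem:learner}
Let $P\in\cP_1$. For suitable constants $C_1,C_2$ and $\delta_l:=C_2h_l^s$, the following hold outside a negligible event.
\begin{enumerate}
\item[(a)] At every fitted point $x$, the fitted value is within $\delta_l$ of $\tau(x)$.
\item[(b)] For all $m\le n$, the unfitted part of $B^+$ has $P_X$-mass at most $2LN_l/m$ after $m$ observations have been read.
\item[(c)] If Condition~\ref{c:strong} holds and $B$ meets the support of $P_X$, then all of $B^+$ is fitted after $m_l$ observations have been read.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the learner on an infinite stream and omit the index $l$. Given the past, the observations collected in a phase are i.i.d.\ from $P$ conditioned on the unfitted set. If this set has mass zero, the learner stops changing.

(a) Write $\phi_i:=\phi(X_i)$ and $Y_i=\theta^\top\phi_i+e_i+\xi_i$, where $\xi_i:=Y_i-\tau(X_i)$ and $|e_i|\lesssim h^s$. Since $G$ dominates both $I$ and $\sum_i\phi_i\phi_i^\top$,
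\begin{align*}
\|G^{1/2}(G^{-1}v-\theta)\|\le\|\theta\|+\Big(\sum_ie_i^2\Big)^{1/2}+\Big\|G^{-1/2}\sum_i\phi_i\xi_i\Big\|.
\end{align*}
Given the covariates, each coordinate of the last vector is a linear combination of the $\xi_i$ whose squared coefficients sum to at most one. By Hoeffding's inequality, the norm of this vector is at most $(DL)^{1/2}$ outside a negligible event. The right side is then $O(N^{1/2}h^s)$. The Cauchy--Schwarz inequality bounds the error at a fitted point by a constant multiple of $(C_1^{1/2}+1)h^s$.

(b) Let $X'$ be a further independent draw from the unfitted set, and let $z:=\phi(X')^\top G^{-1}\phi(X')$. The leverages of the $N+1$ exchangeable points sum to at most $D$, so
\begin{align*}
E\frac z{1+z}=E\big[\phi(X')^\top\{G+\phi(X')\phi(X')^\top\}^{-1}\phi(X')\big]\le\frac D{N+1}.
\end{align*}
For $8D\le C_1\le N$, Markov's inequality gives $\pr(z>C_1/N)\le1/4$. Each phase thus multiplies the expected unfitted mass by at most $1/4$. Outside a negligible event, the mass after $L$ phases is at most $2^{-L}$, which is less than $u:=2LN/m$.

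In that case, if the mass after $m$ observations exceeds $u$, fewer than $LN=mu/2$ observations have been collected. Yet each of the $m$ observations was collected with conditional probability greater than $u$. By comparison with a binomial variable, this has probability at most $e^{-LN/4}$.

(c) Condition~\ref{c:strong} gives $P_X(B^+)\ge h^d/C_0$, so the first phase ends by time $m_l$ outside a negligible event. Given $X\in B^+$, the density of $(X-x_B)/h$ is at most $C_0^2$. Consider polynomials of degree less than $s$ with a unit coefficient vector. By compactness, the volume of the subset of $[-3/2,3/2]^d$ on which such a polynomial is at most $t$ in absolute value tends to zero with $t$, uniformly in the polynomial. Hence $E(\phi\phi^\top\mid X\in B^+)$ dominates $cI$ for a constant $c>0$; rounding changes this matrix only by $O(1/n)$. Hoeffding's inequality, applied entrywise, shows that $G$ dominates $cNI/2$ outside a negligible event. As $\phi$ is bounded, the first phase fits every point if $C_1$ is large enough.
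\end{proof}

\subsection{The multilevel estimator.}

Write $\widehat\tau_l(x)$ for the value given to $x$ by the learner of the level-$l$ cube that contains $x$. The estimator uses levels $l_0\le l\le l_1$ and an integer $K\le n$. We take $h_{l_0}\asymp L^{-A_0}$ for a large constant $A_0$, and specify $l_1$ and $K$ in the proof.

Run all learners of level $l_0$ on the first $\lceil n^{3/4}\rceil$ observations, and then freeze them. Let $g_0(x):=\sign\widehat\tau_{l_0}(x)$ if $x$ is fitted and $|\widehat\tau_{l_0}(x)|>\delta_{l_0}$, and let $g_0(x):=0$ otherwise. Let $U$ be the set of fitted points with $|\widehat\tau_{l_0}(x)|\le\delta_{l_0}$. Denote by $n'\ge n/2$ the number of remaining observations.

To define the pieces, imagine running all learners of levels above $l_0$ on one new training sequence. Say that $x\in U$ is \emph{decided at level $l>l_0$ at time $t$} if $t$ is the first time at which it is fitted at all of the levels $l_0+1,\dots,l$, and
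\begin{align*}
|\widehat\tau_i(x)|\le\delta_i\quad(l_0<i<l),\qquad|\widehat\tau_l(x)|>\delta_l.
\end{align*}
For $m\in\{m_l,2m_l,4m_l,\dots\}$ with $m\le n/4$, let $g_{l,m}(x):=\sign\widehat\tau_l(x)$ if $x$ is decided at level $l$ at a time in $(m/2,m]$. When $m=m_l$, use the interval $(0,m_l]$ instead. Set $g_{l,m}(x):=0$ otherwise. There are $O(L)$ pieces, and at most one is nonzero at any $x$. On a level-$l$ cube, $g_{l,m}$ depends only on $U$ and on the learners of that cube and its ancestors, run for $m$ observations.

Let $\psi_{l,m}:=E\int\tau g_{l,m}\,dP_X$, where the expectation is conditional on the frozen learners. To estimate it, divide the remaining stream into $\lfloor n'/(2m)\rfloor$ windows of length $2m$. In each window, draw $K$ cubes of level $l$ independently and uniformly. For each drawn cube $B$, learn $g_{l,m}$ on $B$ afresh from the first half of the window, and compute
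\begin{align}
W:=\frac{k_l}m\sum_{i\text{ in the second half}}Y_i\,g_{l,m}(X_i)\Ind(X_i\in B).\label{eq:W}
\end{align}
The average $\widehat\psi_{l,m}$ of these quantities over all draws and windows is unbiased for $\psi_{l,m}$. All pieces are processed in parallel, and we set
\begin{align}
\widehat\Psi:=\frac1{n'}\sum_{i>n-n'}Y_ig_0(X_i)+\sum_{l,m}\widehat\psi_{l,m}.\label{eq:estimator}
\end{align}

The frozen learners take polylogarithmically many bits, and each running sum is stored exactly in $O(\log n)$ bits. Following one cube and its ancestors for every piece takes $O(L^3)$ bits. The $K$ draws for each window can be divided among the $q$ passes. For $A$ large enough, we can therefore afford $K=1$ in one pass, and $K\asymp\min(n,qM/L^3)$ in $q$ passes.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If $\gamma s>d$, then $\lambda>1/2$, and the result for $j=1$ implies the other two. We thus assume that $\gamma s\le d$ when $j\ge2$. Take $K=1$ for $j=1$ and $K\asymp\min(n,qM/L^3)$ for $j=2$. Choose $l_1$ so that $h_*:=h_{l_1}$ satisfies
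\begin{align}
h_*\asymp\begin{cases}
(L^3/n)^{1/\{(2+\gamma)s+d\}},&j=1,\\
(L^3/n)^{1/(2s+d)}+(nK)^{-1/\{(2+\gamma)s+d\}},&j=2,\\
(L^3/n)^{1/(2s+d)},&j=3.
\end{cases}\label{eq:hstar}
\end{align}
Then $m_{l_1}\lesssim n/L$, and $h_*^{s(1+\gamma)}$ is at most $\varepsilon_j$ times a power of $\log n$. For $j=2$, the cap $K\le n$ is harmless because $2\lambda\ge\kappa$.

We condition throughout on frozen learners that satisfy Lemma~\ref{lem:learner}. The set they leave unfitted has mass at most $m_{l_0}n^{-3/4}=o(n^{-1/2})$. By part (a) of the lemma, $g_0=\sign\tau$ wherever $g_0\ne0$. Likewise, outside a negligible event,
\begin{align}
g_{l,m}(x)\ne0\quad\Longrightarrow\quad g_{l,m}(x)=\sign\tau(x)\ \text{ and }\ 0<|\tau(x)|\le2\delta_{l-1}.\label{eq:piece}
\end{align}

\emph{Bias.} By \eqref{eq:piece}, the absolute bias is the expected integral of $|\tau|$ over the set on which $g_0$ and all the pieces vanish. The longest training time at each level exceeds $n/8$. A point $x\in U$ in this set is therefore of one of two kinds.

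First, $x$ may be fitted at every level by time $n/8$. It is then decided at no level, so $|\tau(x)|\le2\delta_{l_1}$. By Condition~\ref{c:margin}, such points contribute $O(h_*^{s(1+\gamma)})$.

Second, there may be a first level $l$ at which $x$ is not fitted by time $n/8$. Then $|\tau(x)|\le2\delta_{l-1}$. By Lemma~\ref{lem:learner}(b), such points contribute at most a constant times
\begin{align*}
\sum_lh_l^sm_l/n\lesssim h_*^sm_{l_1}/n.
\end{align*}
For $j=1$, this is $O(h_*^{s(1+\gamma)})$ by \eqref{eq:hstar}. Under Condition~\ref{c:strong}, the support contains no points of the second kind, by Lemma~\ref{lem:learner}(c). In either case the bias is $O(h_*^{s(1+\gamma)})+o(n^{-1/2})$.

\emph{Variance for $j=1,2$.} Fix a piece, and let $p_B:=P_X(B\cap\{g_{l,m}\ne0\})$ for each cube $B$ of level $l$. Outside a negligible event,
\begin{align*}
\sum_Bp_B\lesssim h_l^{\gamma s},\qquad\max_Bp_B\lesssim LN_l/m.
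\end{align*}
The first bound follows from \eqref{eq:piece} and Condition~\ref{c:margin}. For $m=m_l$, the second follows from Condition~\ref{c:density}. For $m>m_l$, a point counted in $p_B$ was unfitted at time $m/2$ at some level $i\le l$, so the second bound follows from Lemma~\ref{lem:learner}(b) and $\sum_{i\le l}N_i\lesssim N_l$. Conditioning on the first half of a window now gives
\begin{align}
E(W^2)\le k_lE\sum_B\Big(4\delta_{l-1}^2p_B^2+\frac{p_B}m\Big)\lesssim\frac{L^2h_l^{\gamma s-d}}m.\label{eq:second}
\end{align}

Given all the data in a window, its $K$ values of $W$ are i.i.d.\ with mean $W^\circ:=m^{-1}\sum_iY_ig_{l,m}(X_i)$, the sum being over the second half. The windows are independent, so
\begin{align*}
\var(\widehat\psi_{l,m})\lesssim\frac mn\big[E(W^2)/K+E\{(W^\circ)^2\}\big].
\end{align*}
Jensen's inequality gives $E\{(W^\circ)^2\}\le E(W^2)$. Hence, for $j=1$,
\begin{align}
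\var(\widehat\psi_{l,m})\lesssim\frac{L^2}nh_l^{\gamma s-d}.\label{eq:var1}
\end{align}
For $j=2$, the pieces with $m>m_l$ vanish on the support outside a negligible event, by Lemma~\ref{lem:learner}(c). For $m=m_l$, \eqref{eq:piece} gives $E\{(W^\circ)^2\}\lesssim h_l^{2s(1+\gamma)}+h_l^{\gamma s}/m_l$. Therefore
\begin{align}
\var(\widehat\psi_{l,m_l})\lesssim\frac{L^2}n\Big(\frac{h_l^{\gamma s-d}}K+h_l^{2\gamma s-d}+h_l^{\gamma s}\Big).\label{eq:var2}
\end{align}

\emph{Modification and variance for $j=3$.} Here $s\le1$, so $\phi=1$, and a learner fits a single constant on all of $B^+$ at the end of its first phase. Keep only the pieces with $m=m_l$. In their definition, train each level $i$ on its own independent sequence of length $m_i$. The bias bound and \eqref{eq:second} remain valid, since they use only the conclusions of Lemma~\ref{lem:learner} for each learner separately.

Replace the windows for level $l$ by consecutive \emph{trials}. A trial discards one observation, draws a uniform cube $B$ of level $l$, and returns zero if $B\not\subseteq U$. Otherwise, for $i=l_0+1,\dots,l$ in turn, it trains the level-$i$ cube containing $B$ on the next $m_i$ observations. It stops and returns zero as soon as the result rules out a decision at level $l$. If $B$ is decided at level $l$, the trial returns \eqref{eq:W}, computed on $m_l$ further observations. On an infinite stream the trials are i.i.d. Their outputs have mean $\psi_{l,m_l}$ and, by \eqref{eq:second}, second moment $O(h_l^{(2+\gamma)s})$.

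Suppose that a trial reaches level $i$, and let $B'$ be its cube of level $i-1$. Then $B'$ was fitted with a value at most $\delta_{i-1}$ in absolute value. Outside a negligible event, $(B')^+$ therefore contains a support point at which $|\tau|\le2\delta_{i-1}$. The ball of radius $h_{i-1}$ around this point has mass at least $h_{i-1}^d/C_0$, and $|\tau|\lesssim h_i^s$ on it. The balls obtained from distinct cubes have bounded overlap. By Conditions~\ref{c:margin} and~\ref{c:ties}, only a fraction $O(h_i^{\gamma s})$ of the cubes admit such a point. This is the only step that uses uniqueness.

The expected length of a trial is thus at most a constant times
\begin{align*}
1+\sum_{l_0<i\le l}h_i^{\gamma s}m_i\lesssim h_l^{\gamma s}m_l,
\end{align*}
and its length is always $O(m_l)=O(n/L)$. Run $T_l:=\lfloor cn/(h_l^{\gamma s}m_l)\rfloor\ge1$ trials, where $c$ is small enough that their expected total length is at most $n/4$. By Chernoff's inequality, they finish within $n'$ observations outside a negligible event. Let $\widehat\psi_{l,m_l}$ be the average of their outputs if they do, and zero otherwise. This takes one pass and polylogarithmic memory, and
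\begin{align}
\var(\widehat\psi_{l,m_l})\lesssim\frac{h_l^{(2+\gamma)s}}{T_l}\lesssim\frac{L^2}nh_l^{2\gamma s-d}.\label{eq:var3}
\end{align}

\emph{Conclusion.} The bounds \eqref{eq:var1}--\eqref{eq:var3} control each standard deviation by terms of the form $Ln^{-1/2}h_l^e$, one of which has the extra factor $K^{-1/2}\le1$. If $e>0$, the term is at most $Ln^{-1/2}h_{l_0}^e$, which is $o(n^{-1/2}/L)$ when $A_0$ is large enough. If $e\le0$, the term is largest at $l=l_1$, where it is $O(Lh_*^{s(1+\gamma)})$ by \eqref{eq:hstar}. Summing over the $O(L)$ pieces by Minkowski's inequality gives
\begin{align*}
\Big\|\sum_{l,m}(\widehat\psi_{l,m}-\psi_{l,m})\Big\|_2\lesssim L^2h_*^{s(1+\gamma)}+o(n^{-1/2}).
\end{align*}

For the first term of \eqref{eq:estimator}, Lemma~\ref{lem:learner} and Condition~\ref{c:margin} give
\begin{align}
P_X(g_0\ne\sign\tau)\lesssim h_{l_0}^{\gamma s}+o(n^{-1/2}).\label{eq:base}
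\end{align}
The centred average of $Y_i\{g_0(X_i)-\sign\tau(X_i)\}$ over $i>n-n'$ thus has norm $o(n^{-1/2})$ if $\gamma>0$. If $\gamma=0$, its norm is $O(n^{-1/2})=O(h_*^s)$. Finally, omitting the first $n-n'$ observations from $\Psi_n^\circ$ changes it by at most $(1/n'-1/n)^{1/2}=o(n^{-1/2})$ in norm. Adding these errors to the bias proves the proposition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
In each case $(\log n)^A\varepsilon_j=o(n^{-1/2})$ for $A'$ large enough. Hence $\sqrt n\|\widehat\Psi-\Psi_n^\circ\|_2\to0$ uniformly, and the central limit theorem gives the first claim. In each case we also have $\gamma>0$. By \eqref{eq:base}, the sample variance of $Y_ig_0(X_i)$ over $i>n-n'$ is then uniformly consistent for $\sigma_P^2$. It requires one more running sum. The second claim follows from the Berry--Esseen theorem applied to the bounded summands of $\Psi_n^\circ$.
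\end{proof}

\end{document}
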